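# When Can a Leaderboard Be Certified Without a Union Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard selects its answer with the same votes that are then used to certify it. Anytime-valid likelihood rules pay for this selection through a union bound or a term proportional to the number of models. We show that, for a single claim, this payment can be dropped in three settings. First, for Gaussian votes collected in fixed proportions, the evidence for all false answers is dominated, at all times at once, by the statistic of one $h$-dimensional test. Here $h$ bounds the number of independent constraints in a witness region, and $h=1$ for top-$k$ sets and complete orderings. The domination is sharp. Second, for i.i.d. records and claims defined by win–loss comparisons, we give a finite-sample threshold $\ln(1/\delta)+O(\ln\ln(t/\delta))$. It holds for any number of models and any dependence between them, and covers Bradley–Terry votes under a fixed, known matchmaking law. Third, when opponents come from a fixed law, a threshold of the same form certifies the best model under any adaptive choice of which model to test, provided no rival is judged on more votes than the leader. The first two proofs run the archive backwards in time. For convex claims in the Gaussian setting, they also show that reproducibility implies certification within a factor that does not depend on the number of models.

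## 1 Introduction

Anonymous (2026) certify a leaderboard claim by its *price*, the log-likelihood lost in moving to the nearest parameter that gives another answer. Their threshold, like that of Goldberger and Rudi (2026), contains a log-determinant over all score directions. For twenty Chatbot Arena models it is 91.1 nats. They also propose a boundary that depends on the number of active constraints, but withdraw the results based on its one-dimensional version for lack of a proof.

The same gap appears in best-arm identification. Garivier and Kaufmann (2016) run experiments at the heuristic threshold $\ln((1+\ln t)/\delta)$. Kaufmann and Koolen (2021) reduce the proved iterated-logarithm term to the rank of the problem, but keep a union bound over regions. Particular algorithms avoid or rebalance that bound (Jamieson et al., 2014; Simchowitz et al., 2017). Some restriction is necessary, since general adaptive linear designs make even one contrast pay for the dimension (Khamaru et al., 2021).

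At a fixed sample size more is known. The largest of several independent, equal-variance Gaussian observations can be verified by an unadjusted two-sided test against the runner-up (Gutmann and Maymin, 1987). This *rank verification* extends to Schur-concave exponential families, including round-robin Bradley–Terry tournaments (Hung and Fithian, 2019), to unequal variances (Goldwasser et al., 2025), and to Gaussian top-$k$ sets with any known covariance (Sood, 2025). These arguments condition on the answer selected at one time. A monitored leaderboard can change its answer many times, so they do not give a stopping rule.

*When the answer and the stopping time are both chosen from the votes, must the threshold grow with the number of possible answers?*

Our main device is to delete votes instead of adding them. In forward time, the unknown scores can push the fit deeper into the region of a false answer. In reverse time, the fit is a martingale that starts at the truth. It can pass from one answer to another only through a point of zero price. The prices of all false answers therefore join into a single process, which we compare with a Bessel process. Reverse martingales have been used for confidence sequences by Manole and Ramdas (2023), and the link between convexity and superharmonic distance functions is classical (Armitage and Kuran, 1985).

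Our contributions are

1. **An exact boundary for Gaussian votes in fixed proportions.** Every boundary valid for one $h$-dimensional point null is valid for every claim of rank $h$, with no loss in level (Theorem 3.1). For convex claims, this bounds the gap between reproducibility and certification (Theorem 3.2).
2. **A distribution-free boundary for i.i.d. records.** Unadjusted sign tests certify a data-selected answer in finite samples and at any stopping time (Theorem 3.4).
3. **A boundary for adaptive sampling against a fixed opponent law.** The best model can be certified at a threshold free of the number of models, once rivals' sample sizes are capped at the leader's (Theorem 3.7). The cap cannot be removed (Proposition 4.1).

Each guarantee concerns one claim, such as "which models form the top three". The threshold of Anonymous (2026) covers all claims at once and arbitrary routing of pairs. Ours do not.

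## 2 Problem Formulation

**Claims and covers.** There are $K$ models. Their scores form a parameter $\theta$ in a Euclidean space, centred on each attribute. A claim is a map $\mathrm{ans}$ from parameters to a finite set. An answer $a$ is *false* if $a\ne\mathrm{ans}(\theta)$.

**Definition 2.1 (Cover, cell, rank).** *A cover assigns to each answer $a$ that may be certified a nonempty finite family $\mathcal C_a$ of nonempty closed polyhedra, called witness regions, such that $\mathrm{ans}=a$ on the cell*
$$U_a=\Big(\bigcup_{P\in\mathcal C_a}P\Big)^{c}.$$
*The cover has rank $h\ge1$ if the constraint normals of each region span at most $h$ dimensions.*

The cells are open and disjoint. They need not be convex, and their number is unrestricted.

**Order claims.** In an *order claim*, each cell is defined by strict comparisons $\theta_i>\theta_j$, and any two answers contain opposite comparisons. Order claims have rank one and convex cells. There are three main examples.

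- A top-$k$ set asserts that each member exceeds each non-member.
- A complete ordering asserts all of its pairwise comparisons.
- A quality–cost frontier $F$, with distinct known costs, contains the cheapest model. For any other model $i$, let $p(i)$ be the most expensive member of $F$ cheaper than $i$. The frontier asserts $\theta_i>\theta_{p(i)}$ if $i\in F$, and the reverse otherwise. Two frontiers make opposite assertions at the cheapest model on which they differ.

**Two-attribute frontiers.** Here cells can be nonconvex. A frontier $F$ changes only if a member becomes dominated, which takes two inequalities, or a non-member escapes every member on some axis, which takes $|F|$. Frontiers with at most $k$ members therefore have a cover of rank $\max(2,k)$, whatever $K$ is.

**Gaussian rounds.** A round collects a fixed number of votes on each pair. Each vote is a score difference plus independent Gaussian noise of known variance. Let $L\succ0$ be the information matrix of one round. After $t$ rounds the fit is
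$$\hat\theta_t=\theta+L^{-1/2}G_t/t,$$
where $G$ is a standard Brownian motion. We allow all real $t>0$. This is the usual large-sample approximation to Bradley–Terry votes under a fixed allocation. The price of answer $a$ is the likelihood drop
$$\Lambda_a(t)=\frac t2\,\min_{P\in\mathcal C_a}\ \min_{\theta'\in P}\|\hat\theta_t-\theta'\|_L^2 .$$

**Goal.** A rule is *$\delta$-correct* if it ever certifies a false answer with probability at most $\delta\in(0,1)$. We seek $\delta$-correct thresholds that involve neither $K$ nor the number of answers. Throughout, $\mathrm{kl}$ is the binary relative entropy and $\Phi$ is the standard normal distribution function.

## 3 Certification Without a Union Bound

**Exact domination.** Our first result compares entire trajectories.

**Theorem 3.1 (One test dominates all false answers).** *Consider Gaussian rounds and a cover of rank $h$. For every $\theta$, there is a process $(Z_t)_{t>0}$ on the same probability space, distributed as the norm of a standard Brownian motion in $\mathbb R^h$, such that almost surely*
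$$\Lambda_a(t)\le \frac{Z_t^2}{2t}\qquad\text{for every }t>0\text{ and every false answer }a.$$
*Consequently, for any deterministic boundary $\beta(t)>0$, certifying $a$ when $\Lambda_a(t)\ge\beta(t)$ errs with probability at most $\mathbb P(\exists t: Z_t^2\ge 2t\beta(t))$.*

The proof is in Appendix A. The bound cannot be improved for any $h$. Equality holds for the answer "$\theta\notin V$" when $V$ is a subspace of codimension $h$ that contains $\theta$.

For one prespecified look, the threshold is half the upper $\delta$-quantile of $\chi^2_h$. For $h=1$ and $\delta=0.05$ it is 1.92, which for top-$k$ sets recovers the two-sided test of Sood (2025). For continuous monitoring, the normal mixture of Robbins (1970) gives, for any fixed $\lambda>0$,
$$\beta_h(t,\delta)=\Big(1+\frac\lambda t\Big)\Big[\ln\frac1\delta+\frac h2\ln\Big(1+\frac t\lambda\Big)\Big].$$
Iterated-logarithm boundaries transfer in the same way.

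**From reproducibility to certification.** With the threshold free of $K$, the number of models affects a convex claim only through the time its fit needs to become correct.

**Theorem 3.2 (Certification time).** *Consider Gaussian rounds with convex cells, and fix $\beta,t_0>0$.*

*(a) Suppose $\theta\in U_a$, and let $\Gamma=\frac12\min_{\theta'\notin U_a}\|\theta-\theta'\|_L^2$. If $\sqrt t\ge\sqrt{t_0}+\sqrt{\beta/\Gamma}$, then*
$$\mathbb P(\Lambda_a(t)\ge\beta)\ge\mathbb P(\hat\theta_{t_0}\in U_a).$$

*(b) Suppose two independent fits, each from $t_0$ rounds, fall in the same cell with probability $\rho>1/2$. Then the true answer has price at least $\beta$ at time $t$, with probability at least $\rho$, whenever*
$$t\ge t_0\Big(1+\frac{\sqrt{2\beta}}{\Phi^{-1}(\rho)}\Big)^2 .$$

For example, take a convex claim that replicates with probability 0.95. A single look at 4.81 times as many votes certifies it at level 0.05 with probability at least 0.95. The factor is the same for two models and for a million.

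**Real votes.** We now drop the Gaussian model. Let $\xi_1,\xi_2,\dots$ be i.i.d. records with an arbitrary law. A record can be one vote, or the results of all models on one benchmark item.

A *sign claim* has finitely many answers. Answer $a$ comes with a nonempty finite set $\mathcal F_a$ of functions of a record, taking values in $\{-1,0,1\}$. It is true if $\mathbb Ef(\xi_1)>0$ for all $f\in\mathcal F_a$, and false otherwise. We require that no law makes two answers true.

**Definition 3.3 (Sign rule).** *Let $u$ and $v$ count the values $+1$ and $-1$ among $f(\xi_1),\dots,f(\xi_t)$. Set $\Lambda_f(t)=(u+v)\,\mathrm{kl}\big(\frac u{u+v},\frac12\big)$ if $u>v$, and zero otherwise. Certify $a$ when*
$$\min_{f\in\mathcal F_a}\Lambda_f(t)\ge\ln(2A_t\ln A_t),\qquad A_t=\frac{3\ln^2(t+7)}{\delta}.$$

**Theorem 3.4 (Distribution-free correctness).** *For every sign claim and every law of i.i.d. records, the sign rule is $\delta$-correct. If some answer is true, the rule stops almost surely.*

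The proof is in Appendix B. At $t=1.16$ million and $\delta=0.05$, the threshold is 12.3 nats for every $K$. On a pass–fail benchmark, take $f_{ij}$ to be the difference between the outcomes of models $i$ and $j$. The theorem then covers every order claim about accuracies, with arbitrary dependence between models.

For pairwise votes, suppose pairs are drawn i.i.d. with known probabilities $w_{ij}=w_{ji}$. Attach an independent uniform variable $\zeta\in(0,1)$ to each vote, and define $f_{ij}$ as follows.

- A vote between $i$ and $j$ scores $+1$ if $i$ wins and $-1$ otherwise.
- A vote between $i$ and a third model $k$ counts if $\zeta w_{ik}\le w_{jk}$. It scores $+1$ if $i$ wins and $-1$ otherwise.
- A vote between $j$ and a third model $k$ counts if $\zeta w_{jk}\le w_{ik}$. It scores $-1$ if $j$ wins and $+1$ otherwise.

All other votes score zero.

**Corollary 3.5 (Bradley–Terry votes).** *Suppose votes follow the Bradley–Terry model with i.i.d. pairs from a known law $w$, and any two models either can meet or share a possible opponent. Then the sign rule with the functions $f_{ij}$ is $\delta$-correct for every order claim and all scores.*

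These statistics use third-party votes. Under uniform matchmaking, in the limit of nearly equal scores, they retain at least $8/9$ of the Bradley–Terry evidence per vote (Appendix B.3).

**Adaptive sampling.** Now let an arbitrary adaptive rule choose the model to test. Its opponent is drawn from a fixed law, as in Heckel et al. (2019), and a self-match is a fair coin. A single reference opponent is allowed. Only the chosen model's record is updated. Model $i$ then produces independent Bernoulli outcomes with mean $\mu_i\in(0,1)$. Under Bradley–Terry, the $\mu_i$ are ordered like the scores.

Write $\hat\mu_i(n)$ for the mean of the first $n$ outcomes of model $i$. The likelihood drop for "$a$ beats $j$" is
$$\Lambda_{aj}(n,k)=\inf_{0\le x\le y\le1}\big[n\,\mathrm{kl}(\hat\mu_a(n),x)+k\,\mathrm{kl}(\hat\mu_j(k),y)\big].$$

**Definition 3.6 (Capped rule).** *Fix sample sizes $n_1<n_2<\cdots$. Put $C_r=6r^2(r+1)/\delta$ and $\beta_r=\ln(3C_r\ln C_r)$. Certify model $a$ if, for some $r$, it has at least $n_r$ outcomes and every rival $j$ satisfies*
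$$\Lambda_{aj}(n_r,n_q)\ge\beta_r$$
*for some $q\le r$ such that $j$ has at least $n_q$ outcomes.*

**Theorem 3.7 (Correctness under any sampling rule).** *With opponents drawn from a fixed law, for every $K$ and every sampling rule, the capped rule ever certifies a model with $\mu_a<\max_i\mu_i$ with probability at most $\delta$.*

The proof is in Appendix C. For the grid $n_1=1$, $n_{r+1}=\lceil(1+r^{-1/2})n_r\rceil$, we have $n_{r+1}/n_r\to1$ and $r\le(1+\ln n_r)^2$. Rounding down to this grid discards a vanishing fraction of the outcomes, and the threshold after $t$ votes is $\ln(1/\delta)+O(\ln\ln(t/\delta))$. When the leader is the most sampled model, the cap $q\le r$ holds automatically.

## 4 Consequences and Limits

**Rereading the Arena audit.** We run no new experiments. The prices below are those reported by Anonymous (2026) for twenty models, converted from fractions of their threshold.

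| Claim | Price in nats | Clears 91.1? | Clears the one-look threshold 1.92? |
|---|---|---|---|
| Top-1 | 76.6 | no | yes |
| Top-3 | about 2.6 | no | yes |
| Top-5 | about 0.6 | no | no |
| Top-10 | about 0.9 | no | no |

A union bound over the 51 boundary pairs of the top-three claim would require about 4.8 nats, so removing it changes that verdict. This reading uses the Gaussian approximation, treats the pair counts as independent of the outcomes, and gives each row its own 5% level. We have not verified the first two conditions for the archive.

**Why the sampling restrictions matter.** A sampler can freeze a lucky model and keep testing its rivals until their own luck wears off.

**Proposition 4.1 (The cap is needed).** *In the setting of Theorem 3.7, there are $c>0$ and a sequence of instances and sampling rules with $K\to\infty$ with the following property. With probability tending to one, after $O(K\ln^2K)$ votes, a suboptimal model has uncapped likelihood drop at least $c\ln K$ against every rival.*

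For the uncapped statistic and arbitrary sampling, no threshold $\ln(1/\delta)+O(\ln\ln(t/\delta))$ is therefore valid for all $K$. Whether such a threshold is valid for the particular routing rule of Anonymous (2026) remains open.

## A Gaussian Rounds

Apply the map $\theta'\mapsto L^{1/2}(\theta'-\theta)$. It preserves ranks and convexity, so we may assume $\theta=0$ and $L=I$.

We use the following standard facts (Revuz and Yor, 1999, Chapters I, VI, IX and XI).

- If $G$ is a standard Brownian motion, so is $B_s=sG_{1/s}$, with $B_0=0$.
- For continuous semimartingales $Y,Y'$, Tanaka's formula gives $d(Y\wedge Y')=\mathbf 1_{Y\le Y'}dY+\mathbf 1_{Y>Y'}dY'-dA$, with $A$ nondecreasing.
- Given a real Brownian motion $b$, there is an adapted process $R$ distributed as the norm of a Brownian motion in $\mathbb R^h$. For $h=1$ it is $R_s=b_s-\min_{r\le s}b_r$. For $h\ge2$ it solves $R_s=b_s+\int_0^s\frac{h-1}{2R_r}dr$.

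### A.1 Proof of Theorem 3.1

**Step 1: reverse time.** With $B$ as above, $\hat\theta_t=B_{1/t}$. Let $\Omega$ be the union of the cells of false answers. Then $0\notin\Omega$. Define $D(x)=\mathrm{dist}(x,U_a^c)$ when $x$ lies in a false cell $U_a$, and $D(x)=0$ outside $\Omega$.

Since the cells are disjoint, $D$ is the maximum of $\mathrm{dist}(\cdot,U_a^c)$ over false $a$. It is therefore continuous, and $D(0)=0$. Writing $D_s=D(B_s)$, every false answer satisfies
$$\Lambda_a(t)\le \tfrac t2 D_{1/t}^2. \tag{1}$$

**Step 2: one region.** Let $P$ be a witness region, $\pi_P$ the projection onto it, and $g_P(x)=\|x-\pi_Px\|^2$. This function is convex, and its gradient $2(x-\pi_Px)$ is 2-Lipschitz. It depends only on the component of $x$ in the span of the normals of $P$. Its Hessian thus exists almost everywhere, with rank at most $h$ and eigenvalues in $[0,2]$.

Itô's formula extends by mollification to functions of Brownian motion with Lipschitz gradient. Hence
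$$dg_P(B_s)=2(B_s-\pi_PB_s)\cdot dB_s+\eta^P_s\,ds,\qquad 0\le\eta^P_s\le h .$$

**Step 3: one answer.** Put $g_a=\min_{P\in\mathcal C_a}g_P$. Order the regions, and let $\pi_ax$ be the projection onto the first region that attains the minimum. Repeated use of Tanaka's formula gives
$$dg_a(B_s)=2(B_s-\pi_aB_s)\cdot dB_s+\eta^a_s\,ds-dA^a_s, \tag{2}$$
where $\eta^a_s\le h$ and $A^a$ is nondecreasing.

**Step 4: all false answers.** On each false cell $U_a$, set $\nu(x)=(x-\pi_ax)/D(x)$. Outside $\Omega$, let $\nu$ be a fixed unit vector. Because the cells are disjoint, $\nu$ is a well-defined measurable field of unit vectors. By Lévy's characterisation, $b_s=\int_0^s\nu(B_r)\cdot dB_r$ is a real Brownian motion.

On a compact interval where $D_s>0$, the path stays in one false cell $U_a$, and $D_s=\sqrt{g_a(B_s)}$. Apply Itô's formula to (2) with a smooth increasing function that equals the square root on $[\varepsilon,\infty)$, for each rational $\varepsilon>0$. Stochastic integrals have equal increments on intervals where their integrands agree. So, almost surely, on every interval $[s_0,s_1]$ where $D>0$,
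$$D_{s_1}-D_{s_0}\le b_{s_1}-b_{s_0}+\int_{s_0}^{s_1}\frac{h-1}{2D_s}\,ds. \tag{3}$$

**Step 5: comparison.** Construct $R$ from $b$. On every interval,
$$R_{s_1}-R_{s_0}\ge b_{s_1}-b_{s_0}+\int_{s_0}^{s_1}\frac{h-1}{2R_s}\,ds, \tag{4}$$
where the integral is read as zero if $h=1$.

Suppose $D_{s_1}>R_{s_1}$ for some $s_1$. Since $D_0=R_0=0$, there is a last time $\sigma<s_1$ with $D_\sigma=R_\sigma$. On $(\sigma,s_1]$ we have $D>R\ge0$. By (3) and (4), $D-R$ is nonincreasing there. Continuity at $\sigma$ gives $D_{s_1}\le R_{s_1}$, a contradiction.

Thus $D\le R$ at all times. Set $Z_t=tR_{1/t}$. By time inversion in $\mathbb R^h$, $Z$ has the stated law, and (1) gives $\Lambda_a(t)\le Z_t^2/(2t)$. ∎

### A.2 Proof of Theorem 3.2

(a) Put $d=\sqrt{2\Gamma}$ and $\varepsilon=\sqrt{t_0/t}$. The fit $\hat\theta_t$ has the law of $\varepsilon\hat\theta_{t_0}$. The cell $U_a$ contains the open ball of radius $d$ about zero. If it also contains $\hat\theta_{t_0}$, then by convexity it contains the open ball of radius $(1-\varepsilon)d$ about $\varepsilon\hat\theta_{t_0}$. The price at that point is at least
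$$t(1-\varepsilon)^2\Gamma=(\sqrt t-\sqrt{t_0})^2\,\Gamma\ge\beta .$$

(b) Let $p_a=\mathbb P(\hat\theta_{t_0}\in U_a)$. Since $\rho=\sum_ap_a^2\le\max_ap_a$, some answer has $p_a\ge\rho>1/2$. An open convex set that omits zero lies in a half-space through zero, so it has probability at most $1/2$. Therefore $0\in U_a$, and $a$ is true.

A supporting half-space at a nearest boundary point gives $\rho\le p_a\le\Phi(\sqrt{2\Gamma t_0})$. Hence $\sqrt{\beta/\Gamma}\le\sqrt{2\beta t_0}/\Phi^{-1}(\rho)$, and (a) applies. ∎

## B The Sign Rule and Its Correctness

Deleting one record can turn a tie into a lead of one. We therefore need a measure of evidence that vanishes at both. For integers $u\ge v\ge0$ and $\lambda\in[0,1]$, define
$$H_{u,v}(\lambda)=(1-\lambda^2)^v\Big[\frac{(1+\lambda)^{u-v}+(1-\lambda)^{u-v}}2-1\Big],$$
and set $H_{u,v}=0$ if $u<v$. This polynomial is nonnegative and is $O(\lambda^2)$ at zero. It vanishes identically when $u\le v+1$.

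Let $\omega(x)=1/\ln^2(6+x)$, which is convex and decreasing on $[0,\infty)$. Put
$$E_t(u,v)=\int_0^1H_{u,v}(\lambda)\,\omega\big(\lambda(t+1)\big)\frac{d\lambda}{\lambda}.$$
With $V$ uniform on $(0,1)$, define $c_1=c_2=0$ and $c_t=\frac1{2t}\mathbb E\,\omega(\sqrt{2tV})$ for $t\ge3$.

### B.1 Three lemmas

**Lemma B.1 (Deleting a record).** *Suppose $t\ge2$ records contain $u$ values $+1$ and $v<u$ values $-1$. Delete one uniformly, leaving counts $(u',v')$. Then $\mathbb E\,E_{t-1}(u',v')\le E_t(u,v)+c_t$.*

*Proof.* For a function $F$ of the counts, $\mathbb EF(u',v')=F+\mathcal GF/t$, where
$$\mathcal GF=u\,[F(u-1,v)-F(u,v)]+v\,[F(u,v-1)-F(u,v)].$$
Put $W(\lambda)=(1+\lambda)^u(1-\lambda)^v$ and $Q(\lambda)=(1-\lambda^2)^v$. Direct calculation gives $\mathcal GW=-\lambda W'$ and $\mathcal GQ=-\frac\lambda2Q'$. The first identity also holds for the function $\lambda\mapsto W(-\lambda)$.

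Since $u-1\ge v$, the formula $H=\frac12[W(\lambda)+W(-\lambda)]-Q$ holds both before and after the deletion. Thus
$$\mathcal GH=-\lambda H'-\tfrac\lambda2Q'.$$
Multiply $H+\mathcal GH/t$ by $\omega(\lambda t)/\lambda$ and integrate. Integrating the $H'$ term by parts, with $H(0)=0$ and $H(1)\ge0$, yields
$$\mathbb E\,E_{t-1}(u',v')\le\int_0^1H\,\big[\omega(\lambda t)+\lambda\omega'(\lambda t)\big]\frac{d\lambda}\lambda+\frac1{2t}\int_0^1(-Q')\,\omega(\lambda t)\,d\lambda .$$
By convexity the bracket is at most $\omega(\lambda t+\lambda)$, so the first term is at most $E_t(u,v)$.

The second term vanishes if $v=0$. Otherwise $t\ge3$, and $-Q'$ is the density of a variable $X\in[0,1]$ with
$$\mathbb P(X\le x)=1-(1-x^2)^v\le vx^2\le tx^2/2 .$$
So $X$ stochastically dominates $\sqrt{2V/t}$. As $\omega$ decreases, the second term is at most $c_t$. ∎

**Lemma B.2 (Total drift).** $\sum_tc_t\le1$.

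*Proof.* Bound the sum by the integral over $t\ge2$, and substitute $x=\sqrt{2tV}$:
$$\sum_tc_t\le\int_0^\infty\omega(x)\min\{1,x^2/4\}\frac{dx}x .$$
The range $x\le2$ contributes at most $1/(2\ln^26)$. For $x\ge2$, write $\frac1x=\frac1{6+x}+\frac6{x(6+x)}$. That range contributes at most $1/\ln8+\ln4/\ln^28$. The total is below 0.96. ∎

**Lemma B.3 (From price to evidence).** *If $\Lambda_f(t)\ge\ln(2A_t\ln A_t)$, then the counts of $f$ satisfy $E_t(u,v)\ge1/\delta$.*

*Proof.* Write $\Lambda=\Lambda_f(t)$. Since $A_t\ge3\ln^28$, we have $\Lambda\ge4$. The function $\ln W$ is concave, vanishes at zero, and equals $\Lambda$ at $\lambda^\star=(u-v)/(u+v)$. Hence $W(x\lambda^\star)\ge e^{x\Lambda}$ for $x\in[0,1]$. Using $H\ge0$ and $H\ge W/2-1$,
$$\ln^2(t+7)\,E_t(u,v)\ge\int_0^1H(x\lambda^\star)\,dx\ge\frac{e^\Lambda-1}{2\Lambda}-1\ge\frac{e^\Lambda}{3\Lambda}.$$
The function $e^\Lambda/\Lambda$ increases for $\Lambda\ge1$. At $\Lambda=\ln(2A_t\ln A_t)$ it is at least $A_t$, because $A_t\ge2\ln A_t$. ∎

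### B.2 Proof of Theorem 3.4

**Step 1: a reverse supermartingale.** We may replace each record by its finite vector of function values. Let $\mathcal E_t$ be generated by the empirical distribution of the first $t$ records, together with all later records. These $\sigma$-fields grow as $t$ decreases. Given $\mathcal E_t$, passing to time $t-1$ deletes a uniformly chosen record. Define
$$M_t=\max_{a\text{ false}}\ \min_{f\in\mathcal F_a}E_t\big(u_f(t),v_f(t)\big),$$
with an empty maximum read as zero.

Say that $a$ *leads* at time $t$ if $u_f(t)>v_f(t)$ for all $f\in\mathcal F_a$. At most one answer leads, since otherwise the empirical distribution would make two answers true. An answer that does not lead has some $f$ with $u_f(t)\le v_f(t)$, and hence $u_f(t-1)\le v_f(t-1)+1$. It contributes zero to both $M_t$ and $M_{t-1}$.

If no false answer leads, then $M_t=M_{t-1}=0$. Otherwise, choose a function attaining the leading answer's minimum at time $t$. This choice is $\mathcal E_t$-measurable, and that function's evidence at time $t-1$ bounds $M_{t-1}$ from above. By Lemma B.1, in both cases
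$$\mathbb E[M_{t-1}\mid\mathcal E_t]\le M_t+c_t .$$
So $M_t+\sum_{s\le t}c_s$ is a nonnegative supermartingale as $t$ decreases from any $n$ to 1. Ville's inequality, conditionally on $\mathcal E_n$, and Lemma B.2 give
$$\mathbb P\Big(\max_{t\le n}M_t\ge1/\delta\Big)\le\mathbb E\min\{1,\ \delta(M_n+1)\}. \tag{5}$$

**Step 2: the starting value vanishes.** For each false answer fix $f\in\mathcal F_a$ with $\mathbb Ef\le0$. We show that $E_n(u_f(n),v_f(n))\to0$ in probability. This is immediate if $\mathbb Ef<0$, or if $f=0$ almost surely.

In the remaining case, fix $\varepsilon>0$. There are $c,C>0$ such that, for all large $n$, both $v_f(n)\ge cn$ and $|u_f(n)-v_f(n)|\le C\sqrt n$ hold with probability at least $1-\varepsilon$. The binomial expansion gives
$$H_{u,v}(\lambda)\le e^{-v\lambda^2}\big[\cosh((u-v)\lambda)-1\big].$$
Substituting $\lambda=x/\sqrt n$, on this event the evidence is at most
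$$\int_0^\infty e^{-cx^2}\big[\cosh(Cx)-1\big]\,\omega(x\sqrt n)\frac{dx}x,$$
which tends to zero by dominated convergence. There are finitely many answers, so $M_n\to0$ in probability.

**Step 3: assembly.** Letting $n\to\infty$ in (5) gives $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$. By Lemma B.3, a false certificate implies this event. If $a$ is true, each $\Lambda_f(t)$ with $f\in\mathcal F_a$ grows linearly almost surely, while the threshold is $o(t)$. So the rule stops. ∎

### B.3 Proof of Corollary 3.5

We have $f_{ji}=-f_{ij}$. Any two answers of an order claim contain opposite comparisons, so the functions $f_{ij}$ define a sign claim. With $p_{ij}$ the probability that $i$ beats $j$,
$$\mathbb Ef_{ij}=w_{ij}(2p_{ij}-1)+2\sum_{k\ne i,j}\min(w_{ik},w_{jk})\,(p_{ik}-p_{jk}).$$
Every difference on the right has the sign of $\theta_i-\theta_j$, and at least one has a positive weight. So $\mathbb Ef_{ij}>0$ exactly when $\theta_i>\theta_j$, and Theorem 3.4 applies. ∎

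**Remark B.4 (Efficiency).** Let every pair have probability $w$, and let the scores approach a common value with $\Delta=\theta_i-\theta_j>0$. Then $\mathbb Ef_{ij}\sim w(K-1)\Delta/2$ and $\mathbb Ef_{ij}^2=w(2K-3)$. The sign price per vote is asymptotic to $(\mathbb Ef_{ij})^2/(2\mathbb Ef_{ij}^2)$. The effective resistance for one vote tends to $8/(Kw)$, so the Bradley–Terry price per vote is asymptotic to $wK\Delta^2/16$. Their ratio tends to
$$\frac{2(K-1)^2}{K(2K-3)}=\frac89+\frac{2(K-3)^2}{9K(2K-3)}.$$

## C Adaptive Sampling

Generate an independent Bernoulli sequence for each model in advance. Any sampling rule reads these sequences in order, so it suffices to bound an event defined by the sequences alone. Label the models so that $\mu_1=\max_i\mu_i$.

**Lemma C.1 (Many models cost at most six times two).** *Fix $n$. Let $S_i$ be the total of model $i$'s first $n$ outcomes. Let $T_i\in\{0,\dots,n+1\}$ be a fixed function of those outcomes, the same function for all $i$. Suppose that $\mathbb P(S'\ge T)\le\varepsilon$ whenever $S'$ and $T$ come from independent sequences with a common mean in $(0,1)$. Then*
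$$\mathbb P\Big(\exists a\ne1:\ S_a\ge\max_{j\ne a}T_j\Big)\le6\varepsilon .$$

*Proof.* We may assume $\varepsilon<1/6$. Write $\mathbb P_\eta$ for the law of one sequence with mean $\eta$, and define the nonincreasing function
$$\kappa(y)=\max\{4\varepsilon,\ 2\,\mathbb P_{\mu_1}(S\ge y)\}.$$

*Step 1.* We claim that, for $y\in\{0,\dots,n+1\}$ with $\kappa(y)\le1$ and every $\mu\le\mu_1$,
$$\mathbb P_\mu(S\ge y)\le\kappa(y)\,\mathbb P_\mu(T>y). \tag{6}$$
This is trivial for $y=n+1$, so let $y\le n$. We first find one mean $\eta\ge\mu_1$ at which (6) holds. If $\mathbb P_{\mu_1}(T>y)\ge1/2$, take $\eta=\mu_1$.

Otherwise, note that the hypothesis gives, for every $\eta$,
$$\mathbb P_\eta(S\ge y)\,\mathbb P_\eta(T\le y)\le\varepsilon .$$
As $\eta\to1$ the first factor tends to one, so eventually $\mathbb P_\eta(T>y)>1/2$. By continuity, some $\eta>\mu_1$ has $\mathbb P_\eta(T>y)=1/2$. At that mean, $\mathbb P_\eta(S\ge y)\le2\varepsilon\le\kappa(y)\,\mathbb P_\eta(T>y)$.

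Now let $\varphi=\mathbf 1_{S\ge y}-\kappa(y)\mathbf 1_{T>y}$. It is nonnegative when $S\ge y$ and nonpositive when $S<y$. For $\mu\le\eta$, the likelihood ratio $d\mathbb P_\mu/d\mathbb P_\eta$ of the first $n$ outcomes is a positive nonincreasing function $\ell(S)$. Hence
$$\mathbb E_\mu\varphi=\mathbb E_\eta[\ell(S)\varphi]\le\ell(y)\,\mathbb E_\eta\varphi\le0,$$
which is (6).

*Step 2.* Condition on $T_1$, and suppose $\kappa(T_1)\le1$. For $a\ne1$, the variable $Y_a=\max_{j\ne a}T_j$ is independent of model $a$'s sequence and is at least $T_1$. By (6) and the monotonicity of $\kappa$,
$$\mathbb P(S_a\ge Y_a\mid T_1)\le\kappa(T_1)\,\mathbb P(T_a>Y_a\mid T_1).$$
The events $\{T_a>Y_a\}$ are disjoint. Summing over $a$ bounds the conditional probability of the event in the lemma by $\kappa(T_1)$. The same bound is trivial when $\kappa(T_1)>1$. Finally,
$$\mathbb E\kappa(T_1)\le4\varepsilon+2\,\mathbb P(S'\ge T_1)\le6\varepsilon,$$
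where $S'$ is an independent total with mean parameter $\mu_1$. ∎

**Proof of Theorem 3.7.** Let $\mathrm{kl}^+(p,y)=\mathrm{kl}(p,y)\mathbf 1_{p>y}$ and $\mathrm{kl}^-(p,y)=\mathrm{kl}(p,y)\mathbf 1_{p<y}$. Minimising over $x$ gives
$$\Lambda_{aj}(n,k)=\inf_y\big[n\,\mathrm{kl}^+(\hat\mu_a(n),y)+k\,\mathrm{kl}(\hat\mu_j(k),y)\big],$$
which is nondecreasing in the total of model $a$.

Fix $r$ and put $n=n_r$. Let $T_j$ be the least total in $\{0,\dots,n\}$ that gives a likelihood drop of at least $\beta_r$ against $j$ at some size $n_q$, $q\le r$. Set $T_j=n+1$ if there is none. Because of the cap, $T_j$ depends only on the first $n$ outcomes of $j$. Certifying $a$ at index $r$ requires $S_a\ge\max_{j\ne a}T_j$.

Suppose two models have a common mean $\eta$. Taking $x=\min(\hat\mu_a,\eta)$ and $y=\max(\hat\mu_j,\eta)$ shows that
$$\Lambda_{aj}(n,k)\le n\,\mathrm{kl}^+(\hat\mu_a(n),\eta)+k\,\mathrm{kl}^-(\hat\mu_j(k),\eta).$$
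The two terms are independent. By Chernoff's bound, each is stochastically dominated by a standard exponential variable. Their sum therefore reaches $\beta_r$ with probability at most
$$(1+\beta_r)e^{-\beta_r}=\frac{1+\ln(3C_r\ln C_r)}{3C_r\ln C_r}\le\frac1{C_r},$$
using $C_r\ge12$.

Summing over $q\le r$, Lemma C.1 applies with $\varepsilon=r/C_r$. So some model other than model 1 is certified at index $r$ with probability at most $6r/C_r=\delta/(r(r+1))$. These bounds sum to $\delta$. ∎

**Proof of Proposition 4.1.** Take $K=n2^n+1$, with $\mu_1=2/3$ and all other means $1/2$. Test each model $n$ times. Except with probability at most $e^{-n}$, some suboptimal model $a$ wins every time. Stop testing $a$, and bring all other models to $n^2$ outcomes. This uses $O(K\ln^2K)$ votes.

By Hoeffding's inequality, all $K$ sequences have $\hat\mu_j(n^2)\le3/4$, except with probability at most $Ke^{-n^2/72}\to0$. On these events,
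$$\Lambda_{aj}(n,n^2)=\inf_{x\le y}\big[n\ln(1/x)+n^2\,\mathrm{kl}(\hat\mu_j(n^2),y)\big].$$
If $y\le7/8$, the first term is at least $n\ln(8/7)$. Otherwise, Pinsker's inequality makes the second at least $n^2/32$. Since $\ln K\sim n\ln2$, the claim follows. ∎
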